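# Half a Step of Staleness: A Sharp Accumulation Threshold for Auto Rate-Tuning in Decoupled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decoupled learning trains the $K$ modules of a network in parallel at the price of stale gradients. Accumulated decoupled learning (ADL) averages $M$ mini-batches per update, which lowers the averaged staleness of the first module to $2(K-1)/M$ updates. In this paper, we show that on normalized networks this number decides whether training converges for every learning rate, and that the threshold is exactly $1/2$. Below it, ADL drives the gradient to zero for every learning rate, momentum and initialization. The mean squared gradient decays as $1/S$ after $S$ exact updates, and almost surely as $1/\sqrt{MS}$ under nondegenerate noise. Above it, every linear time-invariant optimizer can be trapped away from all critical points, from an open set of initializations and in the presence of noise. Both directions rest on a frequency-domain criterion for the growth of the weight norm.

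## I. Introduction

A deep network can be trained in parallel by cutting it into $K$ consecutive modules and giving each to one worker. Backpropagation (BP) leaves these workers waiting on one another [2]. Delayed gradient methods keep them busy on different mini-batches, so that each module receives gradients computed at older weights [3], [4]. The delay grows with $K$ and limits how finely a network can be split.

Zhuang, Lin and Toh [1] proposed accumulated decoupled learning (ADL), which applies gradient accumulation (GA) over $M$ mini-batches in every module. They argue that GA helps because it lowers the *averaged level of staleness* (LoS), the mean age of a gradient counted in updates. This explanation has a difficulty. GA divides the number of missed updates by $M$, but under the linear scaling rule of [1] it also makes each update $M$ times larger. On a quadratic loss, the learning rate per mini-batch obeys a cap that no choice of $M$ can lift (Proposition 1).

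The networks in [1], however, use batch normalization (BN) [10]. The gradient of a normalized weight vector is orthogonal to that vector, so every step increases its norm and lowers the effective learning rate. Arora, Li and Lyu [11] proved that BP therefore converges for every learning rate, and called this *auto rate-tuning*. The mechanism could supply the smaller steps that a delayed module needs. But a stale gradient is orthogonal to the old weights, and it can shrink the current ones.

We determine when auto rate-tuning survives decoupling. The answer depends only on the averaged LoS. This paper contributes:

- A frequency-domain criterion for auto rate-tuning that is necessary and sufficient, apart from a boundary case, for all linear optimizers.
- A proof that ADL converges for every learning rate and momentum when its averaged LoS is below $1/2$, that is, when $M>4(K-1)$.
- A proof that no linear optimizer has this property when $M<4(K-1)$. The failure is an attracting cycle, and it occurs for a single BN neuron.

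## II. Related Works

### A. Delayed Gradient Based Methods

Convergence guarantees are available for decoupled BP [3], ADL [1], delayed SGD [15] and a randomized model of PipeDream [7]. They require the learning rate to be small relative to the smoothness of the loss. Proposed remedies for staleness include one-step-stale accumulation [5], weight prediction and spike compensation [6], error feedback [8], and stagewise accumulation [9]. To our knowledge, the effect of staleness on auto rate-tuning has not been characterized.

We use the virtual iterates of [15], [16]. For a pure delay, the indefinite quadratic form in our norm identity also appears in the adaptive method of McMahan and Streeter [17], who make it monotone by hand. Here it is the norm of the weights, so the dynamics decide whether it grows.

### B. Normalization Based Rate-Tuning

The closest work is [11], which treats fresh gradients without momentum. We follow it and [12] in reading the weight norm as an AdaGrad-type accumulator. Norm growth under momentum is studied in [13]. A lower bound on the gradient second moment, as in our Assumption 2, is used in [14].

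### C. Frequency-Domain Analysis

Viewing an optimizer as a linear system in feedback with the gradient is due to the control literature [18]. Goujaud, Taylor and Dieuleveut [19] use cycles on roots of unity as counterexamples for the heavy-ball method. We borrow that device. Our cycle must also hold the weight norm in stable equilibrium, which we achieve by balancing two frequencies.

## III. Preliminaries

### A. Normalized Networks

Let $\theta=(\theta_1,\dots,\theta_n)$ collect the normalized weight vectors, which we call *groups*. Each group has dimension at least two and belongs to one module. The loss $f_x$ on a mini-batch $x$ is *scale-invariant*: multiplying any group by a positive number does not change it. Parameters without this symmetry are frozen, and the stabilizing constant of BN is zero.

Write $f=\mathbb E f_x$ and $\hat\theta_i=\theta_i/\|\theta_i\|$. Scale invariance gives

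$$\langle\nabla_if_x(\theta),\theta_i\rangle=0,\qquad \nabla_if_x(\theta)=\nabla_if_x(\hat\theta)/\|\theta_i\|.\tag{1}$$

Inflating the weights makes the gradient small without changing the network. We therefore measure stationarity by

$$\Gamma(\theta)^2=\sum_i\Gamma_i(\theta)^2,\qquad \Gamma_i(\theta)=\|\nabla_if(\hat\theta)\|.$$

### B. Accumulated Decoupled Learning (ADL)

Let $\theta^s$ be the weights after $s$ updates. Mini-batch $t$ yields $g^t=\nabla f_{x_t}(\theta^{\lfloor t/M\rfloor})$, and $g^t=0$ for $t<0$. Module $k$ receives its gradients $d_k=2(K-k)$ mini-batches late. With learning rate $\gamma>0$, momentum $\beta\in[0,1)$ and $\theta^{-1}=\theta^0$, a group $i$ of module $k$ follows

$$u_i^s=\frac1M\sum_{j=0}^{M-1}g_i^{sM+j-d_k},\qquad \theta_i^{s+1}=\theta_i^s+\beta(\theta_i^s-\theta_i^{s-1})-\gamma u_i^s.\tag{2}$$

The analysis in [1] takes $\beta=0$, and its experiments take $\beta=0.9$.

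Write $p=d_k/M=m+q$ with $m$ an integer and $0\le q<1$. A fraction $1-q$ of the gradients in $u_i^s$ is $m$ updates old, and the rest is $m+1$ updates old. The averaged LoS of the module is thus $p$, and the ages have generating polynomial

$$\nu(w)=w^m(1-q+qw).\tag{3}$$

The largest averaged LoS is $p_1=2(K-1)/M$.

### C. Stale Gradient Effect without Normalization

**Proposition 1.** *Let $d_k\ge1$. If (2) converges to zero on the scalar loss $L\theta^2/2$ from $\theta^0\ne0$, then $\gamma/M<2(1-\beta)/(Ld_k)$.*

*Proof.* We have $\sum_s\theta^sw^s=\theta^0(1-\beta w)/\chi(w)$, where $\chi(w)=(1-w)(1-\beta w)+\gamma Lw\nu(w)$. Convergence forces every root $w_j$ of $\chi$ outside the closed unit disk, so $\operatorname{Re}(1-w_j)^{-1}<1/2$. Since $\deg\chi\le p+2$,

$$1+p-\frac{1-\beta}{\gamma L}=\frac{\chi'(1)}{\chi(1)}=\sum_j\frac1{1-w_j}<\frac{p+2}{2}.$$

Hence $\gamma Lp<2(1-\beta)$. ∎

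## IV. The Proposed Criterion

### A. Linear Optimizers and the Growth Symbol

A *linear optimizer* applies to each coordinate of a group the same real recursion

$$\xi^{s+1}=A\xi^s-\gamma\,\mathbf b\,u^s,\qquad \theta^s=\mathbf c\,\xi^s,\qquad \xi^0=\mathbf v\,\theta^0.\tag{4}$$

Here $u^s$ is the input and $\theta^s$ is the point where gradients are evaluated. The matrix $A$ has a simple eigenvalue $1$, with $A\mathbf v=\mathbf v$ and $\mathbf c\mathbf v=1$. Its other eigenvalues lie in the open unit disk. We normalize the learning rate so that $a_j=\mathbf cA^{j-1}\mathbf b$ tends to $1$. Then

$$\theta^s=\theta^0-\gamma\sum_{t<s}a_{s-t}u^t.$$

The class contains SGD, heavy-ball and Nesterov momentum, and their variants with fixed linear weight prediction or gradient correction.

Put $r_j=1-a_j$, which decays geometrically, and

$$R(w)=\sum_{j\ge1}r_jw^j,\qquad P(w)=\sum_{j\ge1}a_jw^j=\frac w{1-w}-R(w).$$

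We define the *growth symbol* as

$$\Phi(\omega)=1+2\operatorname{Re}R(e^{\mathrm i\omega}).\tag{5}$$

It is continuous and even, and its mean is $1$. For $e^{\mathrm i\omega}\ne1$ it equals $-2\operatorname{Re}P(e^{\mathrm i\omega})$.

To see its role, feed one group its current gradient. Let $h^s=\gamma\nabla_if(\theta^s)$ and $y^s=\theta_i^0-\sum_{t<s}h^t$, so that $\theta_i^s-y^s=\sum_{t<s}r_{s-t}h^t$. By (1),

$$\|y^{s+1}\|^2-\|y^s\|^2=\|h^s\|^2+2\langle h^s,\theta_i^s-y^s\rangle.$$

Summing over time gives

$$\|y^s\|^2=\|\theta_i^0\|^2+\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\omega)\Big\|\sum_{t<s}h^te^{\mathrm it\omega}\Big\|^2d\omega.\tag{6}$$

Gradient oscillations enlarge the weights at frequencies where $\Phi>0$ and shrink them where $\Phi<0$.

### B. Impact of Gradient Accumulation

Suppose that a linear optimizer with transfer function $P_0$ acts on the accumulated gradient in (2). With exact gradients, the combination is again a linear optimizer. Its input is the current gradient, its state includes a delay line, and $P=\nu P_0$.

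**Lemma 1.** *(a) If $p<1/2$, the heavy-ball rule (2) has $\min\Phi\ge(1-2p)(1-\beta)/(1+\beta)>0$. (b) If $p>1/2$, then $\min\Phi<0$ for every $P_0$.*

*Proof.* (a) Rule (2) has learning rate $\gamma/(1-\beta)$ in the normalization of (4), and $P_0=(1-\beta)w/((1-w)(1-\beta w))$. Substitution gives

$$\Phi(\omega)=(1-\beta)\,\frac{1+\beta(1-2p)+2p\cos\omega}{|1-\beta e^{\mathrm i\omega}|^2},$$

which is smallest at $\omega=\pi$.

(b) If $p>1/2$, then $\nu$ has a zero in the open unit disk: at $-(1-p)/p$ when $p<1$, and at $0$ otherwise. The same holds for $P(w)/w$.

Suppose that $\Phi\ge0$. Then $\operatorname{Re}R\ge-1/2$ on the disk, so $Q=R/(1+R)$ is analytic there, with $|Q|\le1$ and $Q(0)=0$. The Schwarz lemma gives $|Q(w)/w|\le1$. Since

$$P(w)=\frac{(w-Q(w))(1+R(w))}{1-w},$$

the function $Q(w)/w$ equals $1$ at an interior point. It is therefore constant, and $P\equiv0$. This contradicts $a_j\to1$. ∎

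## V. Convergence Analysis

We now show that the sign of $\Phi$ determines convergence.

**Assumption 1.** *The mini-batches are i.i.d. Each $f_x$ is scale-invariant and $C^1$, with $\|\nabla_if_x(\hat\theta)\|\le G$ for all $i$. The mean loss $f$ is $C^2$.*

No convexity is assumed. Let $\Delta=\max f-\min f$. There is a finite $L$ such that, for all $\theta$ and $y$ with nonzero groups,

$$|f(y)-f(\theta)-\langle\nabla f(\theta),y-\theta\rangle|\le\frac L2\sum_i\frac{\|y_i-\theta_i\|^2}{\|\theta_i\|^2}.\tag{7}$$

Indeed, scaling reduces (7) to $\theta=\hat\theta$. It then follows from Taylor's theorem when $\|y-\theta\|\le1/2$, and from the bounds $\Delta$ and $G$ otherwise.

**Assumption 2.** *There is $\sigma>0$ with $\mathbb E\|\nabla_if_x(\hat\theta)\|^2\ge\sigma^2$ for all $i$ and $\theta$.*

Assumption 2 is needed only for stochastic gradients. Initial groups are always nonzero.

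**Theorem 1.** *Let Assumption 1 hold and let the gradients be exact. Suppose that every group uses a linear optimizer with $\Phi\ge\varphi>0$ and $\sum_j|r_j|\le r$. For any $\gamma>0$ and $\theta^0$, put $B_i=\|\theta_i^0\|^2/\gamma$. Then no group ever vanishes, and*

$$\sum_{s=0}^\infty\Gamma(\theta^s)^2\le CD\Big(D+\max_iB_i\Big),\qquad D=2\Delta+CL\sum_i\Big[\log\Big(1+\frac{CL}{B_i}\Big)+\frac{G^2}{B_i^2}\Big],$$

*where $C$ depends only on $\varphi$ and $r$.*

*Proof.* The proof is in Supplementary Material A. ∎

Theorem 1 does not carry over directly to stochastic ADL. The gradients that miss an update differ from those that do not, and the norm can fall along a sample path. Moreover, faster modules have already used the late mini-batches, so the next gradient is correlated with noise that a slower module has yet to apply. The threshold is nevertheless unchanged. If a group lands exactly on the origin, we evaluate the gradient with a fixed unit vector in its place.

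**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $p_1\le\bar p<1/2$. For every $\gamma>0$, $\beta\in[0,1)$ and $\theta^0$, the iterates (2) satisfy, almost surely,*

$$\frac1S\sum_{s<S}\Gamma(\theta^s)^2\le\frac{C}{\sqrt{MS}}\quad\text{for all sufficiently large }S.$$

*The constant $C$ depends only on $n,G,\sigma,L,\Delta,\beta$ and $\bar p$.*

*Proof.* The proof is in Supplementary Material B. ∎

Since $MS$ counts the mini-batches, this is the usual order for SGD with a tuned, decreasing learning rate. Here the learning rate is constant and arbitrary. For a given network and $M\ge8(K-1)$, the bound per mini-batch is also independent of the split size.

**Theorem 3.** *Let a linear optimizer have $\min\Phi<0$. There are a $C^\infty$ scale-invariant loss on $\mathbb R^6\setminus\{0\}$, a nonempty open set $\mathcal U$ and $\delta>0$ such that*

$$\liminf_{s\to\infty}\Gamma(\theta^s)>0\qquad\text{whenever }\theta^0/\sqrt\gamma\in\mathcal U.$$

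*This remains true if every gradient is perturbed by an arbitrary vector of norm at most $\delta/\|\theta\|$, where $\theta$ is its evaluation point. Under GA, each mini-batch gradient may be perturbed separately.*

*Proof.* The proof is in Supplementary Material C. ∎

**Corollary 1.** *(a) If $M>4(K-1)$, ADL satisfies Theorem 1 with exact gradients and Theorem 2 under Assumptions 1 and 2, for every learning rate, momentum and initialization.*

*(b) If $M<4(K-1)$, let the first module apply any linear optimizer to its accumulated gradient. There is a problem satisfying Assumptions 1 and 2, and a nonempty open set of pairs $(\gamma,\theta^0)$, for which $\liminf_s\Gamma(\theta^s)>0$ on every sample path.*

*Proof.* Part (a) follows from Lemma 1(a) and Theorems 1 and 2. For (b), Lemma 1(b) and Theorem 3 give a loss $f(\theta_1)$ for a group in the first module. Take $f_x(\theta)=f(\theta_1)+\delta\sum_i\langle x_i,\hat\theta_i\rangle$ with independent uniform unit vectors $x_i$. The perturbation is admissible in Theorem 3, and Assumption 2 holds with $\sigma^2=\delta^2/2$. ∎

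## VI. Examples and Scope

The following symbols are computed for the first module under SGD without momentum.

| Schedule | Averaged LoS | $\Phi(\omega)$ | Converges for every $\gamma$ |
|---|---|---|---|
| BP | $0$ | $1$ | yes |
| ADL, $M=8(K-1)$ | $1/4$ | $1+\frac12\cos\omega$ | yes |
| ADL, $K=4$, $M=8$ | $3/4$ | $1+\frac32\cos\omega$ | no |
| One-step-stale GA [5] | $1$ | $1+2\cos\omega$ | no |
| No GA, delay $d\ge1$ | $d$ | $\sin((d+\frac12)\omega)/\sin(\omega/2)$ | no |

By Lemma 1(b), no linear optimizer repairs the last three rows. These are worst-case statements. All ADL configurations reported in [1] have $p_1>1/2$, and most of them train well with the chosen learning rate and warm-up.

We do not treat the boundary $M=4(K-1)$. The positive results assume no weight decay, and Theorem 2 does not bound the time after which its estimate holds. The negative result does not cover nonlinear optimizers such as Adam or Muon, or unequal weighting of the mini-batches within an update.

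## VII. Conclusion

For normalized networks, the averaged LoS introduced with ADL determines whether auto rate-tuning survives decoupling. Below half an update, ADL converges for every learning rate and momentum. Above half an update, stale gradients can keep the weight norm from growing, and no linear optimizer prevents this. Sufficient accumulation thus provides a guarantee that linear staleness compensation cannot.

## Supplementary Material A: Proof of Theorem 1

Constants $c,C>0$ depend only on $\varphi$ and $r$. Since $\Phi$ has mean $1$, we have $\varphi\le1$. Also $\Phi\le1+2r$.

**Step 1: Norm growth.** Fix a group and drop its index. Use $h^s$ and $y^s$ from (6), and put

$$e^s=\theta^s-y^s,\qquad N_s=\|\theta^0\|^2+\sum_{t<s}\|h^t\|^2.$$

Parseval's identity and (6) give $\varphi N_s\le\|y^s\|^2\le(1+2r)N_s$.

Let $I_s$ be the integral term in (6). Appending any vector $z$ to $h^0,\dots,h^{s-1}$ changes this term to $I_s+2\langle z,e^s\rangle+\|z\|^2$, which must be at least $\varphi\|z\|^2$. The choice $z=-e^s$ yields

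$$(1+\varphi)\|e^s\|^2\le I_s\le\|y^s\|^2.$$

Hence $(\varphi/4)\|y^s\|\le\|\theta^s\|\le2\|y^s\|$, and so

$$cN_s\le\|\theta^s\|^2\le CN_s.\tag{8}$$

By induction, no group vanishes.

**Step 2: Relative step sizes.** By (1) and (8), $\|h^s\|^2\le C\gamma^2G^2/N_0$. Also $\sum_{s<S}\|h^s\|^2/N_{s+1}\le\log(N_S/N_0)$. Telescoping $1/N_s-1/N_{s+1}$ therefore gives

$$\sum_{s<S}\frac{\|h^s\|^2}{N_s}\le\log\frac{N_S}{N_0}+\frac{C\gamma^2G^2}{N_0^2}.\tag{9}$$

Cauchy–Schwarz gives $\|e^s\|^2\le r\sum_{t<s}|r_{s-t}|\|h^t\|^2$. Since $N_s\ge N_{t+1}$ for $t<s$,

$$\sum_{s<S}\frac{\|e^s\|^2}{N_s}\le r^2\log\frac{N_S}{N_0}.\tag{10}$$

**Step 3: Descent.** Restore the group indices. Applying (7) around $\theta^s$ to both $y^s$ and $y^{s+1}$ gives

$$f(y^{s+1})-f(y^s)\le-\frac1\gamma\sum_i\|h_i^s\|^2+\frac L2\sum_i\frac{\|e_i^s+h_i^s\|^2+\|e_i^s\|^2}{\|\theta_i^s\|^2}.$$

Put $X_i=\gamma^{-1}\sum_{s<S}\|h_i^s\|^2$. Summing and using (8)–(10),

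$$\sum_iX_i\le\Delta+CL\sum_i\big[\log(1+X_i/B_i)+G^2/B_i^2\big].$$

Now $CL\log(1+X_i/B_i)\le X_i/2+CL\log(1+2CL/B_i)$. After enlarging $C$, this yields $\sum_iX_i\le D$. Finally,

$$\sum_{s<S}\Gamma_i(\theta^s)^2=\gamma^{-2}\sum_{s<S}\|\theta_i^s\|^2\|h_i^s\|^2\le C(B_i+X_i)X_i.$$

Sum over $i$ and let $S\to\infty$. ∎

## Supplementary Material B: Proof of Theorem 2

Replacing $\theta$ by $\theta/\sqrt\gamma$ reduces the problem to $\gamma=1$. Constants $c,C>0$ depend only on the quantities listed in the theorem, while $C_M$ may also depend on $M$. "Large" means beyond an almost surely finite time. Let $\mathbb E_s$ and $\mathbb P_s$ condition on the mini-batches with index below $sM$, and write $\Gamma_s=\Gamma(\theta^s)$.

We use two standard facts [20, Ch. 12].

- **(F1)** For events $\mathcal A_s$ determined at time $s+1$, almost surely only finitely many occur if and only if $\sum_s\mathbb P_s(\mathcal A_s)<\infty$.
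- **(F2)** If $\eta_s$ are martingale differences with $|\eta_s|\le m_s$, where $m_s$ is determined at time $s$, then almost surely $\sum_{s<S}\eta_s=O(1)+o(\sum_{s<S}m_s^2)$.

Steps 1–4 concern a single group with averaged LoS $p\le\bar p$. We drop its index and put $\epsilon_s=1/\|\theta^s\|$, with $\epsilon_s=1$ at the origin.

**Step 1: A norm identity.** Let $h^s$ be the mean of the $M$ gradients evaluated at $\theta^s$. Let $\ell^s$ be the sum of the last $pM$ of them, divided by $M$. Then $u^s=h^s-\ell^s+\ell^{s-1}$.

Put $e^s=\ell^s-ph^s$ and $v_s=\mathbb E_s\|h^s-\mathbb E_sh^s\|^2$. The $M$ gradients are conditionally i.i.d., so

$$\mathbb E_se^s=0,\qquad\mathbb E_s\langle e^s,h^s\rangle=0,\qquad\mathbb E_s\|e^s\|^2=p(1-p)v_s,\tag{11}$$

$$\|h^s\|,\|e^s\|\le G\epsilon_s,\qquad\frac{\sigma^2}{M}\le\frac{\mathbb E_s\|h^s\|^2}{\epsilon_s^2}\le\Gamma_s^2+\frac{G^2}M.\tag{12}$$

Define $H^s=\beta H^{s-1}+h^s$ and $Z^s=\beta Z^{s-1}+e^s$, with $H^{-1}=Z^{-1}=0$. Put

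$$x^s=\theta^s-pH^{s-1}-Z^{s-1},\qquad x^{-1}=\theta^0.$$

Then (2) becomes $x^{s+1}=x^s-H^s$. Below, $H,Z$ have index $s$ and $H',Z'$ have index $s-1$. Let

$$W_s=\|x^s\|^2-\beta\|x^{s-1}\|^2=(1-\beta)\|x^s\|^2-2\beta\langle x^s,H'\rangle-\beta\|H'\|^2.$$

Since $H-\beta H'=h^s$ is orthogonal to $\theta^s$,

$$W_{s+1}-W_s=\|H\|^2+\beta\|H'\|^2+2\langle H-\beta H',\,pH'+Z'\rangle.\tag{13}$$

**Step 2: A corrected norm with positive drift.** Set

$$\kappa=\frac{1-2\bar p}4,\qquad a=\frac{\beta+2p}{1+2p\beta},\qquad\rho=\frac{1-\beta^2}{1+2p\beta},$$

so that $1-a\beta=\rho$ and $a-\beta=2p\rho$. Define

$$V_s=W_s-(2p^2+\kappa)\|H'\|^2-2a\langle H',Z'\rangle-(2+\kappa)\|Z'\|^2.$$

Write $D_s=V_{s+1}-V_s$, $\mu_s=\mathbb E_sD_s$ and $\bar H=\mathbb E_sH$. By (11),

$$\mathbb E_s\langle H,Z\rangle=\beta\langle\bar H,Z'\rangle,\qquad \mathbb E_s\|Z\|^2=\beta^2\|Z'\|^2+p(1-p)v_s.$$

Together with (13), this gives the identity

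$$\begin{aligned}\mu_s={}&\tfrac12\|\bar H+2pH'+2\rho Z'\|^2+\big(\tfrac12-2p^2-\kappa\big)\|\bar H\|^2+\big(\beta(1-2p)+\kappa\big)\|H'\|^2\\&+\big((2+\kappa)(1-\beta^2)-2\rho^2\big)\|Z'\|^2+\big(1-2p-\kappa-\kappa p(1-p)\big)v_s.\end{aligned}$$

The last four coefficients are at least $\kappa(1-\beta^2)$, because $1-2p\ge4\kappa$ and $\rho^2\le1-\beta^2$. Since $\mathbb E_sh^s=\bar H-\beta H'$, we obtain

$$cU_s\le\mu_s\le CU_s,\qquad U_s:=\mathbb E_s\|h^s\|^2+\|H'\|^2+\|Z'\|^2.\tag{14}$$

In particular, $\mu_s\ge c\epsilon_s^2/M$.

By (13), $D_s$ is a quadratic form in $(h^s,e^s,H',Z')$ with bounded coefficients. Thus (12) gives $|D_s-\mu_s|\le C\epsilon_s(\|H'\|+\|Z'\|+\epsilon_s)$, and so

$$|D_s-\mu_s|\le C_M\epsilon_s\sqrt{\mu_s},\qquad|D_s|\le C_M\mu_s.\tag{15}$$

We next compare $V_s$ with $\|\theta^s\|^2$. Put $b=p+\beta(1-p)$. Substituting for $x^s$ gives

$$\begin{aligned}V_s={}&(1-\beta)\|\theta^s\|^2-2\langle\theta^s,\,bH'+(1-\beta)Z'\rangle-\kappa\big(\|H'\|^2+\|Z'\|^2\big)\\&-\Big[\big(p^2+\beta(1-p)^2\big)\|H'\|^2-2(b-a)\langle H',Z'\rangle+(1+\beta)\|Z'\|^2\Big].\end{aligned}\tag{16}$$

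Since $0\le a\le2b$, Cauchy–Schwarz gives $(b-a)^2\le b^2\le(1+\beta)(p^2+\beta(1-p)^2)$. The bracket is therefore nonnegative, and completing the square yields

$$V_s\le C\|\theta^s\|^2.\tag{17}$$

**Step 3: $V_s\to\infty$ almost surely.** We first show that $\sup_sV_s=\infty$. Fix a level $\Lambda$, and put $Y_s=(\Lambda-V_s)^+$ and $\pi_s=\mathbb P_s(V_{s+1}>\Lambda)$. While $V_s\le\Lambda$ and $C_M\pi_s\le1/2$, (15) gives

$$\mathbb E_sY_{s+1}\le Y_s-\mu_s+C_M\mu_s\pi_s\le Y_s-\mu_s/2.$$

Start at a fixed time $s_0$ and stop when either condition fails. The sum of the $\mu_s$ before stopping has conditional expectation at most $2Y_{s_0}$, so it is almost surely finite.

On the event $\sup_sV_s\le\Lambda$, (F1) gives $\pi_s\to0$. For some $s_0$ the process is then never stopped, and $\sum_s\mu_s<\infty$. By (14), $H^s$ and $Z^s$ tend to zero, and (16) then shows that $\theta^s$ is bounded. But then $\mu_s\ge c\epsilon_s^2/M$ is bounded away from zero, a contradiction. The event therefore has probability zero.

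Next, Hoeffding's lemma and (15) give

$$\mathbb E_s\exp(-D_s)\le\exp(-\mu_s+C_M\epsilon_s^2\mu_s).$$

By (17), the right side is at most $1$ whenever $V_s\ge\Lambda$, provided that $\Lambda$ is large enough. Hence $\exp(-V_s)$ is a supermartingale while $V_s\ge\Lambda$. Once $V_s$ exceeds $\Lambda+j$, the probability that it ever falls below $\Lambda$ is at most $e^{-j}$. Every level is exceeded almost surely, so letting $j\to\infty$ gives $\liminf_sV_s\ge\Lambda$. Thus $V_s\to\infty$.

**Step 4: Growth rate.** By (17), $\epsilon_s\to0$. Hence $H^s$, $Z^s$ and $\theta^{s+1}-\theta^s$ tend to zero. It follows that

$$\epsilon_{s+1}/\epsilon_s\to1,\qquad \epsilon_s^2V_s\to1-\beta.$$

The recursions for $H^s$ and $Z^s$ now show that $H^s/\epsilon_s$ and $Z^s/\epsilon_s$ are bounded.

Convexity gives $\|H\|^2\le\beta\|H'\|^2+\|h^s\|^2/(1-\beta)$, and likewise for $Z$ and $e^s$. Divide by $\epsilon_s^2$ and sum, using $\beta\epsilon_{s-1}^2/\epsilon_s^2\le(1+\beta)/2$ for large $s$. By (F2), replacing the bounded terms $\|h^s\|^2/\epsilon_s^2$ and $\|e^s\|^2/\epsilon_s^2$ by their conditional means changes the sum by $o(S)$. With $X_s=(U_s+\|h^s\|^2)/\epsilon_s^2$, (11) and (12) therefore give, for large $S$,

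$$\sum_{s<S}X_s\le CT_S,\qquad T_S:=\frac SM+\sum_{s<S}\Gamma_s^2.\tag{18}$$

Now write

$$V_{s+1}^2-V_s^2=2V_s\mu_s+2V_s(D_s-\mu_s)+D_s^2.$$

The sequence $V_s\mu_s$ is almost surely bounded and $D_s\to0$. By (15) and (F2), the last two terms sum to $o(S)$. For large $s$, (12) and (14) give $c/M\le V_s\mu_s\le CX_s$. Consequently, for large $S$,

$$cS/M\le\|\theta^S\|^4\le CT_S.\tag{19}$$

**Step 5: Descent.** In each group put $y^s=x^s-\beta H^{s-1}/(1-\beta)$. Then $y^{s+1}=y^s-h^s/(1-\beta)$, and

$$\|y^s-\theta^s\|^2+\|y^{s+1}-\theta^s\|^2\le C\epsilon_s^2X_s.$$

For large $s$, all groups of $y^s$ are nonzero. Restore the group indices and apply (7) around $\theta^s$ to $y^s$ and $y^{s+1}$:

$$\sum_i\epsilon_{i,s}^2\Gamma_i(\theta^s)^2\le(1-\beta)\big(f(y^s)-f(y^{s+1})\big)+C\sum_i\epsilon_{i,s}^4X_{i,s}+\eta_s.\tag{20}$$

Here $\eta_s=-\sum_i\langle\mathbb E_sh_i^s,\,h_i^s-\mathbb E_sh_i^s\rangle$ is a martingale difference, and $|\eta_s|\le2G\Gamma_s\sum_i\epsilon_{i,s}^2$.

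Suppose that $T_S\le C\alpha S$ for large $S$, where $\alpha\in\{1,1/M\}$. Multiply (20) by $\sqrt s$ and sum over large $s<S$. Up to $O(1)$, the four terms are bounded as follows.

- By (19), the left side is at least $c\alpha^{-1/2}\sum_{s<S}\Gamma_s^2$.
- By summation by parts, the loss differences contribute at most $\Delta\sqrt S$.
- By (19), $\epsilon_{i,s}^4\le CM/s$. Summation by parts and (18) bound the next contribution by $CM\alpha\sqrt S$.
- By (19) and (F2), the martingale contributes $o(\sum_{s<S}\Gamma_s^2)$.

Thus, for large $S$,

$$\sum_{s<S}\Gamma_s^2\le C\sqrt\alpha\,(1+M\alpha)\sqrt S.$$

The choice $\alpha=1$ is valid because $\Gamma_s^2\le nG^2$. It shows that $\sum_{s<S}\Gamma_s^2=o(S)$, which makes $\alpha=1/M$ valid. The second choice gives $\sum_{s<S}\Gamma_s^2\le C\sqrt{S/M}$. ∎

## Supplementary Material C: Proof of Theorem 3

By scaling, take $\gamma=1$. Let $\psi$ be the left eigenvector of $A$ with $\psi A=\psi$ and $\psi\mathbf v=1$. The normalization $a_j\to1$ means that $\psi\mathbf b=1$.

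For small $\lambda>0$, the matrix $A_\lambda=A-\lambda\mathbf b\mathbf c$ has a simple dominant eigenvalue $1-\lambda+O(\lambda^2)\in(0,1)$, and is therefore stable. The coefficient of this eigenvalue in

$$\chi_s=\mathbf cA_\lambda^s\mathbf v$$

tends to $1$ as $\lambda\to0$. Hence $\chi_s$ is eventually positive and strictly decreasing to zero.

**Step 1: A cycle with no net norm growth.** Since $\Phi$ has mean $1$, it takes both signs. Choose rational multiples $\omega_1,\omega_2\in(0,\pi)$ of $\pi$ with $\Phi(\omega_1)>0>\Phi(\omega_2)$. Put

$$\Phi_j=\Phi(\omega_j),\qquad P_j=P(e^{-\mathrm i\omega_j}),\qquad u_j=|\Phi_j|^{-1/2}.$$

Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$, and set

$$J=\operatorname{diag}(e^{\mathrm i\omega_1},e^{\mathrm i\omega_2},1),\qquad u_*=(u_1,u_2,0),\qquad z_*=(-P_1u_1,-P_2u_2,0).$$

Under the input $J^su_*$, recursion (4) has a periodic solution with output $J^sz_*$. Since $\operatorname{Re}P_j=-\Phi_j/2\ne0$, the outputs in one period of $J$ are distinct. Moreover,

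$$\langle z_*,u_*\rangle=\tfrac12\big(\Phi_1u_1^2+\Phi_2u_2^2\big)=0.\tag{21}$$

Choose a smooth compactly supported $F:\mathbb R^5\to\mathbb R$ such that, near each $J^sz_*$,

$$\nabla F(z)=J^su_*+\lambda(z-J^sz_*).\tag{22}$$

This is possible because the right side is the gradient of a quadratic.

**Step 2: Reaching the cycle from rest.** Start (4) at $z^0=(0,0,1)$. Choose $s_1$ so that every $\chi_s$ with $s\ge s_1$ is nonzero and differs from all other terms of the sequence. Prescribe the input $(0,0,\lambda\chi_s)$ for $s<s_1$, and the right side of (22) at $z=z^s$ for $s\ge s_1$.

The last coordinate of $z^s$ is then $\chi_s$ at all times. Since $A_\lambda$ is stable, the state converges to the periodic solution. From some time $s_2\ge s_1$ on, the prescribed input equals $\nabla F(z^s)$.

Among the points $z^s$ with $s<s_2$, coincidences can occur only between times before $s_1$, and equal points then have equal inputs. None of these finitely many points lies on the cycle or on the later trajectory. We may therefore modify $F$ in small neighborhoods of them so that the prescribed input equals $\nabla F(z^s)$ for every $s$.

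**Step 3: The scale-invariant loss.** For $\theta=(t,z)\in\mathbb R\times\mathbb R^5$ and $\varepsilon>0$, put $\varrho=\varepsilon t$ and

$$f(\theta)=F(z/\varrho)\ \text{ if }t>0,\qquad f(\theta)=0\ \text{ if }t\le0.$$

This loss is scale-invariant, and it is smooth away from the origin because $F$ has compact support. In the coordinates $(\varrho,z)$, the optimizer runs (4) with inputs

$$u=\varrho^{-1}\nabla F(z/\varrho)\ \text{ for }z,\qquad-\varepsilon^2\langle z,u\rangle/\varrho\ \text{ for }\varrho.\tag{23}$$

These equations extend smoothly to $\varepsilon=0$. There, the start $(\varrho,z)=(1,z^0)$ gives the trajectory of Step 2.

**Step 4: The cycle attracts.** Near the cycle, rotate the $z$-state at time $s$ by $J^{-s}$. By (22), the dynamics become autonomous. At $\varepsilon=0$ they have a smooth curve of fixed points, indexed by constant $\varrho$ near $1$. The last coordinate of $z$ is zero on this curve, and the complex coordinates satisfy

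$$z_j(\varrho)=-P_ju_j(\varrho),\qquad u_j(\varrho)=u_j\,\frac{\varrho(1+\lambda P_j)}{\varrho^2+\lambda P_j}.$$

Let

$$\tau(\varrho)=\langle z(\varrho),u(\varrho)\rangle=\tfrac12\sum_j\Phi_j|u_j(\varrho)|^2.$$

By (21), $\tau(1)=0$. Differentiating and using (21) again,

$$\tau'(1)=\sum_j\Phi_ju_j^2\Big(1-2\operatorname{Re}\frac1{1+\lambda P_j}\Big)=-\lambda\big(|\Phi_1|+|\Phi_2|\big)+O(\lambda^2).$$

We take $\lambda$ small enough from the outset that $\tau'(1)<0$.

Let $\xi_\varrho$ be the optimizer state of the coordinate $\varrho$, and put $a=\psi\xi_\varrho-1$. Let $\zeta$ be the full rotated state minus the fixed point with index $1+a$. Its $\varrho$-component lies in $\ker\psi$.

At $\varepsilon=0$, the variable $a$ is constant and $\zeta=0$ is invariant. The derivative of the $\zeta$-map at the origin is block triangular. Its diagonal blocks are $A|_{\ker\psi}$ and $A_\lambda\otimes J^{-1}$, and both are stable. By (23), one step also gives

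$$a^+=a+\varepsilon^2\big(\tau'(1)a+O(a^2+\|\zeta\|)\big).$$

Thus there are a norm on $\zeta$, a neighborhood of the origin, and constants $c,C>0$ and $\vartheta<1$, all independent of small $\varepsilon$, for which

$$|a^+|\le(1-c\varepsilon^2)|a|+C\varepsilon^2\|\zeta\|,\qquad\|\zeta^+\|\le\vartheta\|\zeta\|+C\varepsilon^2(|a|+\|\zeta\|).$$

Put $\mathcal L=|a|+\frac c{2C}\|\zeta\|$. For all sufficiently small $\varepsilon>0$,

$$\mathcal L^+\le(1-c\varepsilon^2/2)\,\mathcal L\qquad\text{on }\{\mathcal L\le\delta_0\},\tag{24}$$

where $\delta_0>0$ is independent of $\varepsilon$. Decrease $\delta_0$ so that $\varrho\ge1/2$ and $\|u\|\ge\|u_*\|/2$ on this set. Then $\Gamma\ge\|u_*\|/(4\varepsilon)$ there.

**Step 5: Robustness.** At $\varepsilon=0$, the trajectory of Step 2 reaches $\mathcal L<\delta_0/2$ at a finite time. By continuity, the same holds for some $\varepsilon>0$ satisfying (24), for all starts in an open neighborhood $\mathcal U$ of $(1/\varepsilon,z^0)$, and for all sufficiently small perturbations.

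The weight norm stays bounded below along these trajectories. Gradient perturbations of size $\delta/\|\theta\|$, whether delayed and accumulated or not, therefore add $O(\delta)$ to the state update and to the right side of (24). For $\delta$ small enough, the set $\{\mathcal L\le\delta_0\}$ remains invariant. Hence $\liminf_s\Gamma(\theta^s)>0$. ∎

**Realization by a BN neuron.** Any loss that is $C^1$-close to $f$ on the unit sphere, up to an additive constant, is an admissible perturbation. The functions $\exp(\sqrt6\langle v,\hat\theta\rangle)$ with $\|v\|=1$ span a dense subspace of $C^1$ on the sphere. Indeed, by the Funk–Hecke formula, integrating them against any spherical harmonic returns a positive multiple of that harmonic. Choose an approximation

$$f\approx\sum_{j=1}^N\alpha_j\exp\big(\sqrt6\langle v_j,\hat\theta\rangle\big).$$

Complete each $v_j$ to an orthonormal basis. Form a batch of $12N$ inputs from these bases and their negatives. On this batch, a BN neuron maps the input $v$ to $\sqrt6\langle v,\hat\theta\rangle$. Follow it by an exponential activation and a frozen output weight $\eta$. Give $v_j$ the label $-6N\alpha_j/\eta$, and give all other inputs the label zero.

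The mean squared error then equals the chosen approximation, plus a constant, plus a term that is $O(\eta^2)$ in $C^1$. For small $\eta$, the conclusion of Theorem 3 holds for this network.
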